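# The Cost of Arity in the Synthesis of Coherent Uninterpreted Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krogmeier et al. showed that, over a fixed signature, grammar-restricted synthesis of coherent uninterpreted programs is 2EXPTIME-complete. We determine how the cost depends on the number $n$ of variables and the largest arity $r$ in the signature. For every fixed finite signature with $r\ge1$, program realizability takes time $2^{2^{\Theta(n^r\log n)}}$. For $r\ge 2$, transition system realizability takes time $2^{\Theta(n^{2r-1}\log n)}$. Both bounds are up to polynomial factors in the size of the specification, and the lower bounds are unconditional. When the signature is part of the input, program realizability is 3EXPTIME-complete, transition system realizability is 2EXPTIME-complete, and verification of coherent programs is EXPSPACE-complete.

## 1 Introduction

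Few synthesis problems remain decidable when programs have loops, unbounded size, and an infinite data domain. Krogmeier, Mathur, Murali, Madhusudan and Viswanathan [9] found one. Their programs use uninterpreted functions and must be *coherent* [11]. Roughly, once a coherent program has discarded a term, it neither recomputes that term nor assumes an equality about its subterms. Given a grammar of programs with assertions, the procedure of [9] decides whether the grammar contains a correct coherent program. It takes time $2^{2^{\mathrm{poly}(n)}}$ for $n$ variables.

The matching lower bound of [9] already holds for Boolean programs, which suggests that uninterpreted functions cost little. However, the signature is fixed in [9], and its effect is hidden in the polynomial. The upper bound also needs attention. It uses an automaton from [11] that was later found to be correct only for unary functions [5].

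*We prove that the arity of the function symbols determines the polynomial, and that unbounded arity costs a full exponential. Our bounds are tight up to constant factors in the top exponent, and they need no complexity assumption.*

Write $\exp_1(x)=2^x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. Our main result concerns any fixed finite signature of largest arity $r\geq1$. Realizability is decidable in time $\exp_2(O(n^r\log n))$ times the size of the grammar, and no algorithm that is polynomial in the grammar improves the order of the exponent. Moreover, a grammar of size polynomial in $n$ can force every solution to have size $\exp_3(\Omega(n^r\log n))$, which is also tight. Both lower bounds hold for loop-free grammars that generate only coherent programs.

The lower bounds use the data model as memory. With $O(n)$ variables, a program can address $n^r$ entries in the table of a function. It cannot overwrite these entries, but it can move to fresh arguments and *assume* that the updated contents are stored there. We show that this can be done coherently.

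**Transition Systems and Input Signatures.** Transition system synthesis, also studied in [9], turns out to have a different exponent. A discarded function argument leaves behind conditional equalities among the remaining values, and these can carry $\Theta(n^{2r-1}\log n)$ bits. A deterministic automaton must remember these bits, and a synthesis game can exploit them. A nondeterministic automaton can guess the few that will matter, and this is enough for program synthesis. We also settle the complexity of both problems when the signature is part of the input.

| Problem | Fixed signature of largest arity $r$ | Signature in the input |
|---|---|---|
| Program realizability | $\exp_2(\Theta(n^r\log n))$ for $r\ge1$ | 3EXPTIME-complete |
| Transition system realizability | $\exp_1(\Theta(n^{2r-1}\log n))$ for $r\ge2$ | 2EXPTIME-complete |

The automata behind the upper bounds are constructed in the appendices. All programs in this paper are non-recursive.

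## 2 Examples

Two examples illustrate the two kinds of memory.

**Example 1 (Tables).** Let $f$ be binary, and take variables $a_i,b_i,d_i$ for $0\le i<q$, where the $d_i$ are assumed distinct. The code

$$t:=f(a_i,b_j);\ \mathbf{assume}(t=d_k)$$

stores the digit $k$ in cell $(i,j)$. Reading the cell recomputes $f(a_i,b_j)$. Coherence permits this, because $d_k$ still holds the value. Thus $3q+1$ variables store $q^2\log q$ bits.

**Example 2 (Conditional equalities).** Consider the following variant of an example from [5]:

$$z:=f(w,x);\ z':=f(w,y);\ w:=z;\ \mathbf{assume}(x=y);\ \mathbf{assume}(z\ne z').$$

This execution is coherent and infeasible. After the third statement, the original value of $w$ is gone, and no entry of $f$ is known on the current values. What remains is the implication $x=y\Rightarrow z=z'$. Using a new $w$ each time, an execution can accumulate many such implications. To read one, it must assume $x=y$, which cannot be undone. We will use this memory in a game that reads it at most once in each play.

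## 3 Preliminaries

We follow the definitions of [9].

**Syntax and Executions.** Let $\Sigma$ be a finite set of function symbols with largest arity $r\ge1$, and let $V$ be a set of $n\ge2$ variables. The basic statements are **skip**, $x:=y$, $x:=f(\bar z)$, $\mathbf{assume}(x=y)$, $\mathbf{assume}(x\neq y)$ and $\mathbf{assert}(\bot)$. Programs are built from them by sequencing, **if** and **while**, with guards $x=y$ or $x\ne y$.

A *complete execution* is the word of statements along a terminating control path, with the outcomes of guards written as assumptions. An *execution* is a prefix of a complete execution. We also use this name for arbitrary words of statements. An execution is *feasible* if all its assumptions hold under some interpretation of $\Sigma$ and some initial values. A program is *correct* if it has no execution $\rho\cdot\mathbf{assert}(\bot)$ with $\rho$ feasible.

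### 3.1 Coherence

Each variable $x$ initially stores its own constant $\hat x$, and assignments build terms. The *computed terms* of an execution $\pi$ are those stored at some point of $\pi$. The congruence generated by the equalities assumed in $\pi$ divides the computed terms into *classes*.

We write $[x]$ for the class of the term currently in $x$. A class is *held* if it is $[x]$ for some $x\in V$, and *dropped* otherwise. There is an *entry* $f(C_1,\dots,C_k)=C$ if $C$ contains a term $f(v_1,\dots,v_k)$ with each $v_i\in C_i$. The relation *above* is the least preorder in which the value of each entry is above its arguments.

We use the standard facts on congruence closure [13]. The classes are obtained from the assumed equalities by *congruence steps*. Such a step joins the distinct blocks of two computed terms $f(\bar v)$ and $f(\bar w)$ whose arguments lie pairwise in the same block. The entries form a partial algebra whose free completion satisfies the assumed equalities. Hence $\pi$ is feasible iff no assumed disequality has both sides in one class. Also, a term is congruent to a computed term iff it can be evaluated using entries.

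By the last fact, the definition of coherence in [9, 11] reads as follows.

**Definition 1.** An execution is *coherent* if two conditions hold.

- **Memoizing.** Just before each $x:=f(z_1,\dots,z_k)$, if there is an entry $f([z_1],\dots,[z_k])=C$, then $C$ is held.
- **Early Assumes.** Just before each $\mathbf{assume}(x=y)$, every class above $[x]$ or $[y]$ is held.

A program is coherent if all its executions, feasible or not, are coherent.

**Lemma 1.** *Let $\pi a$ be coherent. A class that is dropped after $\pi$ is, as a set of terms, still a class after $\pi a$, and it is still dropped.*

*Proof.* An assignment does not change the congruence. By memoizing, the assigned term belongs to a held class or starts a new class.

Now let $a=\mathbf{assume}(x=y)$. We first join $[x]$ and $[y]$ and then perform congruence steps. We claim that every old class joined to another is above $[x]$ or $[y]$. The two terms in a step lie in different old classes, so at some position their arguments lie in different old classes. These argument classes have already been joined, so by induction they are above $[x]$ or $[y]$. The classes of the two terms are above them, which proves the claim. By early assumes, all the joined classes are held. ∎

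### 3.2 The Program Synthesis Problem

An *input grammar* $\mathcal G$ has productions that rewrite a nonterminal to a basic statement, or to one sequencing, **if** or **while** construct over nonterminals. We allow longer right-hand sides, since they can be factored at linear cost.

An execution is *bad* if it is incoherent or has a prefix $\rho\cdot\mathbf{assert}(\bot)$ with $\rho$ feasible. A *solution* is a program generated by $\mathcal G$ that has no bad execution, that is, a correct coherent program. The *realizability* problem asks whether a solution exists. The size of a program is the size of its syntax tree.

### 3.3 Machines

Our alternating Turing machines (ATMs) have tape alphabet $\{0,1\}$ and start on an all-zero tape. The input is built into the finite control, using linearly many states. Each non-halting configuration has two transitions, which may coincide.

Besides the deterministic time hierarchy theorem [7], we use two classical facts.

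- For constructible $\ell(m)\ge m$, every language in $\mathrm{DTIME}(2^{\ell(m)})$ is decided by an ATM that uses space $O(\ell(m))$ and halts on all branches [2].
- A tape of $\ell$ bits can be simulated by three counters that stay below $2^{O(\ell)}$, with increment, decrement and zero test [4]. Two counters encode the two halves of the tape, and the third serves for doubling and halving. The simulation is step by step, so it also applies to ATMs.

## 4 Automata for Coherent Executions

Our upper bounds use two automata for the language of bad executions.

The first is nondeterministic. It certifies that terms are different by guessing a model, a few elements at a time. It certifies that terms are equal by running congruence closure on the held classes and a few dropped ones. The $n$ classes held at any moment can merge with each other only $n-1$ times. As a result, only $O(rn)$ dropped classes can matter to the future, and the automaton guesses which.

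**Lemma 2.** *The bad executions are recognized by a nondeterministic automaton whose states have descriptions of $O\big(|\Sigma|\,((2r+1)n)^r\log(rn)\big)$ bits. For fixed $\Sigma$, it has $2^{O(n^r\log n)}$ states.*

The second automaton is deterministic, and it records the implications of Example 2. Each implication has at most $r-1$ premises. For each of the $O(n^{2r-2})$ sets of premises, the conclusions form an equivalence relation, which takes $O(n\log n)$ bits.

**Lemma 3.** *The bad executions are recognized by a deterministic automaton whose states have descriptions of $|\Sigma|\,n^{O(r)}$ bits. For fixed $\Sigma$ with $r\ge2$, it has $2^{O(n^{2r-1}\log n)}$ states.*

In both automata, transitions are computable in time polynomial in these description lengths. The proofs are in Appendices A and B. In particular, Lemma 3 supplies the deterministic automaton of size $2^{\mathrm{poly}(n)}$ that [9] needs for fixed non-unary signatures.

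## 5 Synthesis of Coherent Programs over a Fixed Signature

In this section we fix $\Sigma$ and put $N=n^r\log n$. Constants may depend on $\Sigma$. We give the synthesis procedure, then implement a large counter, and then use the counter to prove the procedure optimal.

### 5.1 Synthesis Procedure

Take the automaton of Lemma 2, with its $\varepsilon$-moves eliminated, and let $M$ be its number of states. The *summary* of a program is the set of pairs of states $(p,p')$ such that some complete execution of the program leads from $p$ to $p'$. Extensions of bad executions are bad. So a program has no bad execution iff its summary relates no initial state to an accepting state.

The summary of a compound program is computed from those of its parts by composition, union and reflexive-transitive closure, as in [1]. Consider the pairs $(P,\sigma)$ such that the nonterminal $P$ derives a program with summary $\sigma$. They form the least model of at most $|\mathcal G|\,2^{2M^2}$ propositional Horn clauses, so they can be computed in time $|\mathcal G|\,2^{O(M^2)}$.

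In the derivation of a smallest solution, no pair $(P,\sigma)$ repeats along a branch. Its depth is therefore at most $|\mathcal G|\,2^{M^2}$. Since $M=2^{O(N)}$, we obtain the following.

**Theorem 1.** *For a fixed signature of largest arity $r\ge1$, realizability is decidable in time $\exp_2(O(N))\cdot|\mathcal G|$. Every realizable grammar has a solution of size at most $2^{|\mathcal G|\cdot\exp_2(O(N))}$.*

### 5.2 A Counter in a Function Table

Let $q\ge2$ and $K=q^{q^r}$. We implement a counter modulo $K$ with $O(rq)$ variables. Suppose first that $r\ge2$, and let $f$ have arity $r$. Below, $1\le j\le r$ and $0\le i<q$.

- The *data variables* are the digits $d_i$, a temporary $t$, a carry $k$, a zero flag $o$, and any variables of the program that uses the counter.
- The *address variables* are $s$, $u_j$, $u'_j$, $a_{j,i}$ and $a'_{j,i}$.

The $q^r$ digits of the counter are the values $f(a_{1,i_1},\dots,a_{r,i_r})$. They are ordered lexicographically by index, with the least significant digit first. For $\epsilon\in\{-1,0,1\}$, define the following macros. Each "for" is unrolled, and a bracketed statement is present only when its side condition holds.

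```
Fresh(x) ≡ s := f(s,…,s); x := s

Init     ≡ for all i < i':  assume(d_i ≠ d_i');
           for all j,i:     Fresh(a_{j,i})

Add_ε    ≡ for all j,i:  Fresh(a'_{j,i});
           k := d_1; o := d_1; L_1;
           for all j,i:  a_{j,i} := a'_{j,i}

L_j      ≡ for i = 0,…,q−1:
             { u_j := a_{j,i}; u'_j := a'_{j,i}; L_{j+1} }

L_{r+1}  ≡ t := f(u_1,…,u_r);
           if (t = d_0) then B_0
           else … else if (t = d_{q−2}) then B_{q−2}
           else { assume(t = d_{q−1}); B_{q−1} }

B_i      ≡ [o := d_0, when i ≠ 0];
           t := f(u'_1,…,u'_r);
           if (k = d_0) then assume(t = d_i)
           else { assume(t = d_{(i+ε) mod q});
                  [k := d_0, when 0 ≤ i+ε < q] }
```

With a nonterminal for each $L_j$ and each $\epsilon$, a grammar of size $\mathrm{poly}(r,q)$ generates these macros.

A *counter program* is built from the macros $\mathrm{Add}_\epsilon$ and from statements and guards on data variables that apply no function. It never assigns to a digit $d_i$, and it assigns to every other data variable before reading it.

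In an *ideal run* of a counter program, the $d_i$ are distinct, and there is a counter with an arbitrary initial value in $\mathbb Z_K$. The macro $\mathrm{Add}_\epsilon$ sets $o$ to $d_1$ if the counter is zero and to $d_0$ otherwise. It then adds $\epsilon$ to the counter.

**Lemma 4.** *For every counter program $P$, the program $\mathrm{Init};P$ is coherent. It is correct iff no ideal run of $P$ reaches $\mathbf{assert}(\bot)$.*

*Proof.* Consider any execution, feasible or not. Call the successive terms stored in $s$ *chain terms*. The *address terms* are the chain terms and the initial constants of the address variables. Address variables store only address terms. Whenever $t$ is assigned an application of $f$, the first two arguments are different chain terms. So data variables never store address terms.

All arguments of computed terms are address terms, and all assumptions concern data variables. Hence each address term is alone in its class, and no congruence step ever applies. Nothing is above the class of a data variable except that class itself, which gives early assumes.

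For memoizing, the application in Fresh is always new. Every other application is followed by some $\mathbf{assume}(t=d_i)$ before $t$ is overwritten or $f$ is applied again. From then on, $d_i$ holds its class. This proves coherence.

Now take a feasible execution that reaches $\mathbf{assert}(\bot)$. The $d_i$ are distinct in its model. Each $\mathrm{Add}_\epsilon$ reads the digits at the old addresses and performs addition with carry or borrow. It assumes that the result is stored at the new addresses, where the next Add reads it. The execution therefore follows the ideal run whose initial value is the one read by the first Add, or any value if there is no Add.

Conversely, take a finite ideal run. Interpret the chain terms and the $d_i$ as distinct elements. On each generation of address tuples, define $f$ to give the digits of the corresponding counter value. Tuples from different generations are distinct, and none has all its components equal. So the definition is consistent, and the corresponding execution is feasible. ∎

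For $r=1$, we keep the $q$ digits in $q$ data variables and omit the addresses. A digit is read by copying its variable into $t$, and is written by assigning the appropriate $d_i$ to its variable. No function is applied, so every execution is coherent and Lemma 4 holds again.

In all cases $n=\Theta(q)$ for fixed $r$, and so $\log K=\Theta(N)$.

### 5.3 Matching Lower Bound

We simulate an ATM on a circular tape of $K$ cells. As in [9], each data model checks a single secret cell. Here the counter stores the distance from that cell to the head, and a data variable $c$ stores the content of the cell. For $b\in\{0,1\}$, define

```
Test(b) ≡ Add_0; if (o = d_1) then { if (c ≠ d_b) then assert(⊥) }
Put(b)  ≡ Add_0; if (o = d_1) then c := d_b
```

where a missing **else** branch is **skip**. Let $\theta$ be a transition that reads $b$, writes $b'$, moves by $\epsilon=\pm1$ and enters state $p'$. Define

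$$\mathrm{Step}(\theta)\ \equiv\ \mathrm{Put}(b');\ \mathrm{Add}_{\epsilon};\ A_{p'};\ \mathrm{Add}_{-\epsilon};\ \mathrm{Put}(b).$$

The grammar has a nonterminal $A_p$ for each state $p$. Its start symbol produces $\mathrm{Init};\,c:=d_0;\,A_{p_0}$, where $p_0$ is the initial state. Writing $\theta_1,\theta_2$ for the transitions from $(p,b)$, the other productions are

$$\begin{array}{ll}
A_p\to\mathbf{skip} & \text{if $p$ is accepting},\\
A_p\to \mathrm{Test}(b);\ \mathrm{Step}(\theta_i)\quad(i=1,2) & \text{if $p$ is existential},\\
A_p\to \mathrm{Test}(b);\ \mathrm{Step}(\theta_1);\ \mathrm{Step}(\theta_2) & \text{if $p$ is universal}.
\end{array}$$

Rejecting states have no productions. Every generated program is loop-free, and it is coherent by Lemma 4.

**Lemma 5.** *The grammar is realizable iff the ATM accepts on a circular tape of $K$ cells. Every solution is at least as large as some accepting computation tree.*

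*Proof.* A program derived from $A_p$ is a sequence of the macros Test, Put and $\mathrm{Add}_{\pm1}$, together with **skip** statements. Read it as a list of instructions for a circular tape: $\mathrm{Put}(b)$ writes $b$, and $\mathrm{Add}_{\pm1}$ moves the head. Call the list *truthful* if every $\mathrm{Test}(b)$ occurs when the head scans $b$.

Start the head at cell $0$ of the all-zero tape, and consider the ideal run with initial counter value $-h$. The counter is zero exactly when the head scans cell $h$, so $c$ tracks that cell. This run reaches $\mathbf{assert}(\bot)$ iff some Test at cell $h$ is false. By Lemma 4, the program is correct iff its list is truthful.

By induction on derivations, a list derived from $A_p$ that is truthful from a given tape and head position restores both. Its derivation then describes an accepting computation tree from that configuration, with one node for each occurrence of a nonterminal $A_{p'}$. Conversely, a depth-first traversal of an accepting tree gives a derivation of a truthful list. Each node of the tree contributes its own Test or **skip** to the program. ∎

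**Theorem 2.** *Fix a signature of largest arity $r\ge1$.*

1. *There is $\gamma>0$ such that no algorithm decides realizability in time $\exp_2(\gamma N)\cdot\mathrm{poly}(|\mathcal G|)$.*
2. *For all large $n$, there is a realizable grammar of size $\mathrm{poly}(n)$ over $n$ variables whose solutions all have size $\exp_3(\Omega(N))$.*

*Both statements hold for loop-free grammars that generate only coherent programs.*

*Proof.* (1) Take a language in $\mathrm{DTIME}(\exp_2(m))$ that is not in $\mathrm{DTIME}(\exp_2(m/2))$. An ATM decides it in space $O(2^m)$. For an input of length $m$, choose the least $q\geq 2$ for which $K$ exceeds this space bound. Then $N\le Cm$ for a constant $C$, and the grammar can be built in time $\mathrm{poly}(m)$. By Lemma 5, the supposed algorithm decides the language in time $\exp_2(\gamma Cm)\cdot\mathrm{poly}(m)$. This is impossible when $\gamma C<1/2$.

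(2) Choose the largest even $q$ that $n$ variables allow. Use a fixed ATM that treats its circular tape as $K/2$ cells of two bits. It marks one cell, counts in binary on the others, and accepts on overflow. Before each increment, it branches universally on two identical transitions. Its accepting trees have $\exp_2(\Omega(K))=\exp_3(\Omega(N))$ nodes, and Lemma 5 applies. ∎

For Boolean programs, the procedure of Section 5.1 runs in time $\exp_2(O(n))\cdot|\mathcal G|$, with valuations as automaton states. Thus coherent synthesis is provably harder than Boolean synthesis as a function of $n$, and each increase in arity makes it harder still.

## 6 Further Results

### 6.1 Synthesizing Transition Systems

A *transition system* [9] has finitely many states, one of which is initial. Each state is labeled by an assignment, by $\mathbf{assert}(\bot)$, or by $\mathbf{check}(x=y)$. A check state emits $\mathbf{assume}(x=y)$ or $\mathbf{assume}(x\ne y)$ and has one successor for each outcome. Any other state emits its label and has one successor. The exceptions are the *halting* states, which have no successors and end complete executions. All states labeled $\mathbf{assert}(\bot)$ are halting.

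A specification consists of deterministic automata $\mathcal A_S$ and $\mathcal A_R$, for a prefix-closed language $S$ and a language $R$. Transitions to a rejecting sink may be omitted from their descriptions. A *solution* is a transition system whose executions are in $S$ and are not bad, and whose complete executions are in $R$.

**The Synthesis Game.** In each round, Eve names a label and says whether it is halting, as $\mathbf{assert}(\bot)$ must be. Adam chooses the outcomes of checks. Eve loses if the word leaves $S$, becomes bad, or halts outside $R$.

Every solution is a winning strategy for Eve. Conversely, let $\mathcal D$ be any deterministic automaton for the bad executions. The game is a safety game on $\mathcal A_S\times\mathcal A_R\times\mathcal D$, so it can be solved in time polynomial in this product. If Eve wins, she has a positional strategy, which is a solution with at most $|\mathcal A_S||\mathcal A_R||\mathcal D|$ states.

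**A Counter in Conditional Equalities.** Let $f$ have arity $r\ge2$. A *bank* consists of $2r$ sets of $q$ variables each:

$$X_1,\dots,X_{r-1},\quad Y_1,\dots,Y_{r-1},\quad Z,\quad Z'=\{z'_0,\dots,z'_{q-1}\}.$$

A *cell* of the bank is a triple $\kappa=(\bar x,\bar y,z)$ with $x_j\in X_j$, $y_j\in Y_j$ and $z\in Z$. The cell stores digit $i$ through the implication $\bar x=\bar y\Rightarrow z=z'_i$. There are $q^{2r-1}$ cells, so a bank stores a number modulo $K'=q^{q^{2r-1}}$.

We use four further variables $e,s,t,t'$. To *halt* is to execute $t:=t$ in a halting state. Following [9], we model an assumption by a check: $\mathrm{require}(x=y)$ checks $x=y$ and halts on the disequality branch.

```
New(x)         ≡ s := f(s,…,s); x := f(e,s,…,s)

Coin           ≡ New(t); New(t'); check(t = t')

Write(κ,i)     ≡ s := f(s,…,s);
                 t := f(s,x_1,…,x_{r−1}); require(t = z);
                 t := f(s,y_1,…,y_{r−1}); require(t = z'_i)

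Challenge(κ,i) ≡ require(x_1 = y_1); …; require(x_{r−1} = y_{r−1});
                 check(z = z'_i): halt if equal, otherwise assert(⊥)
```

Given an alternating machine with three counters modulo $K'$, we define a protocol that uses one bank for each counter and one spare bank. The protocol first applies New to every variable of the three counter banks and writes $0$ in all their cells.

A counter operation begins by applying New to every variable of the spare bank. It then visits the cells $\kappa$ of the counter in order of increasing significance, and does the following for each.

1. Eve announces a digit $i$ by executing $z'_i:=z'_i$.
2. Coin is executed. On the disequality branch, the protocol ends with $\mathrm{Challenge}(\kappa,i)$.
3. On the equality branch, the protocol computes the new digit from $i$ and the carry. It writes that digit to the corresponding cell of the spare bank.

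Finally, the variables of the spare bank are copied to the bank of the counter. A zero test is such a pass that adds $0$, and it is answered from the announced digits. Existential choices of the machine are made by announcing $0$ or $1$, and universal choices by Coin. On acceptance the protocol halts, and on rejection it executes $\mathbf{assert}(\bot)$.

Let $S$ be the set of words the protocol allows, and $R$ the set of words at which it ends. Their automata remember the machine state, the position in the macros, the cell, the announced digit, the carry and a zero flag. For fixed $r$, their size is polynomial in $q$ and in the size of the machine.

**Lemma 6.** *Every word of $S$ is coherent. A word of $S$ with no failed* require *and no challenge is feasible. A word that reaches the assertion of $\mathrm{Challenge}(\kappa,i)$ is feasible iff $i$ is not the digit stored in $\kappa$.*

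*Proof.* Apart from initial constants, the computed terms are the *chain terms* stored in $s$, the *leaves* produced by New, and the *cell terms* assigned to $t$ in Write.

Before a challenge, each assumed equality joins two coin leaves, or joins a new cell term to a leaf of $Z\cup Z'$. None of these terms is an argument of a computed term, so no congruence step applies. If no require has failed, the only disequalities are between coin leaves in different classes. Such a word is therefore feasible.

No application of $f$ finds an existing entry. Indeed, the applications produce distinct terms, and their arguments are alone in their classes. A challenge applies no function. This gives memoizing.

At every check other than $x_j=y_j$, nothing else is above the two classes compared. At the check $x_j=y_j$, the other classes above are those of cell terms built from the leaves now in this bank. Each such term has been equated with a leaf of its $Z\cup Z'$, which the bank still holds. This gives early assumes.

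It remains to compute the effect of a challenge on $\kappa=(\bar x,\bar y,z)$. Two cell terms share their first argument only if they come from the same Write. Their other arguments become pairwise congruent only after the last require, and only if that Write used the leaves now in $\bar x$ and $\bar y$.

The resulting steps join each $\tilde z\in Z$ to the element of $Z'$ that names the digit of cell $(\bar x,\bar y,\tilde z)$. No further step applies, because these classes contain no arguments. Each $\tilde z$ is joined to just one element of $Z'$, so different elements of $Z'$ stay in different classes. Hence $[z]=[z'_i]$ iff $i$ is the digit of $\kappa$. The coin disequalities are unaffected. ∎

If Eve announces a false digit, Adam challenges and wins. If she is truthful, challenges and failed requires are harmless to her. The remaining plays are feasible and follow the branches of the machine. So, for a machine that halts on all branches, the specification is realizable iff the machine accepts.

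The construction has $n=8rq+4$ variables. Putting $N'=n^{2r-1}\log n$, we get $\log K'=\Theta(N')$.

**Theorem 3.** *Fix a signature of largest arity $r\ge2$.*

1. *Transition system realizability is decidable in time $2^{O(N')}\cdot\mathrm{poly}(|\mathcal A_S|,|\mathcal A_R|)$. Every realizable specification has a solution with $2^{O(N')}|\mathcal A_S||\mathcal A_R|$ states.*
2. *There is $\gamma>0$ such that no algorithm decides it in time $2^{\gamma N'}\cdot\mathrm{poly}(|\mathcal A_S|,|\mathcal A_R|)$.*
3. *For all large $n$, there is a realizable specification of size $\mathrm{poly}(n)$ over $n$ variables whose solutions all have $2^{\Omega(N')}$ states.*

*Proof.* (1) Use the automaton of Lemma 3 in the synthesis game.

(2) Take a language in $\mathrm{DTIME}(2^m)$ that is not in $\mathrm{DTIME}(2^{m/2})$. An alternating three-counter machine decides it with counters below $2^{O(m)}$. The least sufficient $q$ gives $N'=O(m)$ and a specification of size $\mathrm{poly}(m)$. A small enough $\gamma$ would thus decide the language in time $2^{m/2}$.

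(3) Take the largest $q$ that $n$ variables allow. Use a machine that increments one counter until it returns to zero, and then accepts. In any solution, follow the path that always takes the equality branch. This path contains no challenge. Eve must be truthful along it, since otherwise the adjacent challenge would give a bad execution. So the path halts, after at least $K'$ steps. Each state on the path determines the next, so no state repeats. ∎

The synthesis game turns any deterministic automaton $\mathcal D$ into a solution of the specification in (3) with $|\mathcal D|\cdot\mathrm{poly}(n)$ states. Lemma 3 is therefore optimal.

**Corollary 1.** *For a fixed signature of largest arity $r\ge2$, the minimal deterministic automaton for the bad executions has $2^{\Theta(n^{2r-1}\log n)}$ states.*

In particular, no deterministic automaton could replace Lemma 2 in the proof of Theorem 1.

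### 6.2 Signatures in the Input

We now let each instance declare its own function symbols.

**Theorem 4.** *When the signature is part of the input:*

1. *realizability for coherent programs is 3EXPTIME-complete;*
2. *deciding whether a given coherent program is correct is EXPSPACE-complete;*
3. *realizability for coherent transition systems is 2EXPTIME-complete.*

*All three lower bounds hold for instances with a single function symbol.*

*Proof.* The states of both automata of Section 4 have descriptions of exponential length. The upper bounds for (1) and (3) follow from Sections 5.1 and 6.1. For (2), guess a bad execution of the program one letter at a time, and apply Savitch's theorem.

For the lower bounds, take $q=2$ in Section 5.2, and let $r$ be a suitable polynomial in the input length. Then $K=\exp_2(r)$, and there are $O(r)$ address variables.

(1) The grammar of Lemma 5 has polynomial size and simulates alternating space $\exp_2(r)$. This gives 3EXPTIME-hardness.

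(2) Here the program itself must be small. Using new data variables $b_j,b'_j$, replace $L_j$ for $j\le r$ by

```
u_j := a_{j,0}; u'_j := a'_{j,0}; b_j := d_0; b'_j := d_0;
while (b'_j = d_0) {
    L_{j+1};
    u_j := a_{j,1}; u'_j := a'_{j,1}; b'_j := b_j; b_j := d_1 }
```

In a feasible execution, this loop runs $L_{j+1}$ once for each $i\in\{0,1\}$. The macro $\mathrm{Add}_\epsilon$ now has polynomial size.

Use three counters, each with its own variables $a_{j,i}$. The proof of Lemma 4 applies unchanged, since its coherence argument does not depend on how often $L_{r+1}$ runs. Force each counter to start at zero by $\mathrm{Add}_0;\mathbf{assume}(o=d_1)$.

One further loop, with the control state kept in data variables, simulates a deterministic three-counter machine whose counters stay below $K$. It executes $\mathbf{assert}(\bot)$ if the machine rejects. Such machines simulate exponential space.

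(3) Use the same macros to simulate an alternating three-counter machine, and let $S$ describe the paths of the resulting flow graph. Each assumption becomes a check whose other branch halts. At an existential choice, Eve selects $c:=d_0$ or $c:=d_1$. A universal choice executes

$$\mathrm{Fresh}(u_1);\dots;\mathrm{Fresh}(u_r);\ t:=f(u_1,\dots,u_r)$$

and branches on $t=d_0$, assuming $t=d_1$ in the second branch. Acceptance halts, and rejection executes $\mathbf{assert}(\bot)$. The language $R$ consists of the paths that have ended. Both automata have polynomial size.

Every word of $S$ is coherent by the proof of Lemma 4. Universal choices use fresh tuples, so the model construction in that proof makes every branch of the machine feasible. Conversely, a feasible word follows a branch of the machine until it ends. So Eve wins iff the machine accepts. Such machines simulate alternating exponential space, which is 2EXPTIME. ∎

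## 7 Related Work

Mathur, Madhusudan and Viswanathan [11] introduced coherence, streaming congruence closure, and the use of ghost variables to retain terms. Krogmeier et al. [9] defined the synthesis problems studied here. Our reductions borrow two devices from them: distributing the cells of a tape over data models, and modeling assumptions by checks. Their lower bounds store only Boolean information in variables and do not depend on arity.

Govind, Shoham and Gurfinkel [5] showed that the automaton of [11] misses conditional equalities for non-unary functions. They recovered decidability of verification through a finite bisimulation, using the covers of Gulwani and Musuvathi [6]. The observation that such equalities must be remembered is theirs. Corollary 1 determines how much memory they take. We know of no earlier tight bounds in terms of arity for these automata or synthesis problems.

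Tree automata for synthesizing structured programs appear in the work of Madhusudan [10] and Brütsch [1]. Brütsch proved a doubly exponential lower bound on the size of such automata for Boolean programs. Our time bounds apply to all algorithms.

The first component of the automaton in Appendix A is close to the local consistency automata used for coherent existential formulas [8, 12]. Our use of a grammar as a stack beside a bounded tape is in the spirit of Cook's auxiliary pushdown machines [3].

## 8 Conclusions

We determined the cost of coherent synthesis as a function of arity. Over a fixed signature, the polynomial in the bound of [9] can be taken to be $O(n^r\log n)$ and no smaller. Without a bound on arity, the problem leaves 2EXPTIME. For binary functions, the top exponent is $n^2\log n$ for programs and $n^3\log n$ for transition systems.

We have not determined the exact exponent for transition systems over unary signatures. We have also not treated recursive programs, where a class dropped by a callee may be held again after the call returns.

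## A Proof of Lemma 2

Let $W$ consist of $V$ and $2rn$ *ghost* variables. Ghosts occur only in inserted assignments $g:=x$ with $x\in V$. Apart from the isolated initial constants of the ghosts, such insertions change neither the classes nor the entries. They therefore preserve coherence. "Held" and "dropped" continue to refer to $V$, and we call a class *stored* if it is $[x]$ for some $x\in W$.

A *diagram* consists of a set $U$, a surjection $\nu:W\to U$, and a partial table for each function symbol. The tables have arguments in $U$ and values in $U\cup\{\dagger\}$. Up to renaming, a diagram takes $O(|\Sigma||W|^r\log|W|)$ bits. We combine two automata whose states are diagrams.

### A.1 Guessing a Model

The automaton $\mathcal M$ starts with an arbitrary $\nu$ and empty tables.

- On $x:=y$, it sets $\nu(x)$ to $\nu(y)$.
- On an assumption, it blocks unless $\nu$ satisfies the assumption.
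- On $x:=f(\bar z)$, it looks up $f(\nu(\bar z))$. If the value is $\dagger$, it blocks. If the value is undefined, it chooses an existing or a new element and enters it in the table. It then assigns the value to $x$.

After each step, an element outside the range of $\nu$ is removed. Table rows that have it as an argument are deleted, and its other occurrences as a value become $\dagger$. Assertions are ignored.

**Lemma 7.** *(a) If $\mathcal M$ has a run on $\pi$ ending in $\nu$, then $\pi$ is feasible in a model in which two variables end with equal values iff $\nu$ identifies them. (b) If $\pi$ is coherent and feasible, then $\mathcal M$ has a run on $\pi$ at whose end $\nu(x)=\nu(y)$ iff $[x]=[y]$.*

*Proof.* (a) Collect all the elements created in the run and all the table values chosen. No tuple receives two values: its row stays defined while all its arguments survive, and a removed element never returns. Any completion of this partial algebra is the required model.

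(b) Let $F$ be a class at the end of $\pi$. We claim that the times at which some variable of $W$ contains a member of $F$ form an interval. Suppose that at some time a member of $F$ has been computed, but no variable contains one. By Lemma 1, applied over $W$, the current class of that member never changes and is never stored again. So that class is $F$, which proves the claim.

Let the run use the final classes as its elements, and always choose the final class of the term computed. By the claim, it never needs a removed element and never looks up $\dagger$. Assumed equalities hold between final classes by definition, and assumed disequalities hold by feasibility. ∎

### A.2 Deriving Equalities

The automaton $\mathcal P$ is deterministic and does not use $\dagger$. It is the streaming congruence closure of [11], run on $W$. It starts with $\nu$ injective and empty tables.

- It treats $x:=y$ as $\mathcal M$ does.
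- On $x:=f(\bar z)$, it uses the table value if there is one. Otherwise it creates a new element and enters it in the table.
- On $\mathbf{assume}(x=y)$, it identifies $\nu(x)$ and $\nu(y)$. It then repeatedly identifies the values of rows whose symbols and arguments coincide.

It ignores other letters. An element outside the range of $\nu$ is deleted together with all rows that mention it.

By induction, $\mathcal P$ is *sound* on every execution: variables that it identifies have the same class, and its rows are entries. Call its state *exact* if its elements are precisely the stored classes, and its tables contain every entry whose arguments and value are stored.

**Lemma 8.** *Let $\rho$ be a coherent execution over $V$, and let $\mathcal Z$ be a set of at most $rn$ classes that are dropped after $\rho$. Ghost assignments can be inserted in $\rho$ so that $\mathcal P$ ends in an exact state in which every class of $\mathcal Z$ is stored.*

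*Proof.* For each equality assumption in $\rho$, fix a sequence of congruence steps that computes its effect. Let $D$ be a class that is dropped at time $\tau$. Call $D$ *needed* at $\tau$ if $D\in\mathcal Z$, or if a later step uses a term with an argument in $D$.

Consider such a step, on terms $f(\bar v)$ and $f(\bar w)$. Lemma 1 has three consequences.

- If an argument of one term lies in a class dropped at $\tau$, then the corresponding argument of the other lies in the same class. So the step involves at most $r$ such classes.
- Both terms were computed by time $\tau$, because $D$ is never held again.
- The classes of both terms are held at $\tau$, because they are merged later.

The step thus joins two blocks that each contain a class held at $\tau$. This can happen at most $n-1$ times. Hence at most $r(n-1)+rn<2rn$ classes are needed at any time.

A needed class has been needed ever since it was dropped. So, just before an assignment drops a class that will be needed, copy that class to a ghost that stores no needed class. By the count above, there is such a ghost. All needed classes are then stored at all times.

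We prove exactness by induction along the execution. Copies and deletions preserve it. At $x:=f(\bar z)$, an existing entry has a held value by memoizing, so it is in the table. If there is no entry, then the execution creates a new class and $\mathcal P$ creates a new element.

At an equality assumption, each congruence step uses two entries whose values are held and whose arguments are held or needed. So $\mathcal P$ performs that step too. By soundness, it makes no incorrect identification. Classes that are not stored do not merge, so the new tables again contain all entries among the stored classes. ∎

### A.3 The Automaton

On a word over $V$, the automaton guesses a prefix $\rho a$ and performs one of two checks. If the check succeeds, it enters an accepting sink.

1. The letter $a$ is $\mathbf{assert}(\bot)$, and $\mathcal M$ has a run on $\rho$.
2. It inserts ghost assignments in $\rho$ by $\varepsilon$-moves and runs $\mathcal P$ and $\mathcal M$ together, hiding disequality assumptions from $\mathcal M$. At the end it finds a ghost $g$ that $\mathcal M$ separates from every variable of $V$, such that one of the following holds:
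   - $a$ is $x:=f(\bar z)$, and $\mathcal P$ has the row $f(\bar z)=g$;
   - $a$ is $\mathbf{assume}(x=y)$, and a chain of rows of $\mathcal P$ shows that $g$ is above $x$ or $y$.

*Every accepted word is bad.* In check 1, $\rho$ is feasible by Lemma 7(a). In check 2, the same lemma gives a model of the assumed equalities in which $g$ differs from every variable of $V$. So $[g]$ is not held. By soundness of $\mathcal P$, the letter $a$ violates coherence.

*Every bad word is accepted.* Let $\rho a$ be its shortest bad prefix. Then $\rho$ is coherent. If $a$ is an assertion, then $\rho$ is feasible, and check 1 succeeds by Lemma 7(b).

If $a$ violates memoizing, let $\mathcal Z$ consist of the dropped value. If $a=\mathbf{assume}(x=y)$ violates early assumes, take a shortest chain of entries from $[x]$ or $[y]$ to a dropped class. The earlier classes on the chain are distinct and held, so it has at most $n$ entries. Let $\mathcal Z$ consist of its last class and the dropped arguments of its entries. Then $|\mathcal Z|\le(r-1)n+1\le rn$.

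In either case, insert ghost assignments by Lemma 8, and let $g$ store the offending class. The final state of $\mathcal P$ contains the required rows. Once its disequalities are erased, the extended execution is coherent and feasible. So Lemma 7(b) gives a run of $\mathcal M$ that separates $g$ from $V$, and check 2 succeeds.

A state consists of at most two diagrams and a constant number of further bits, and $|W|=(2r+1)n$. This proves Lemma 2. ∎

## B Proof of Lemma 3

We split each assignment into an assignment to a temporary variable, the removal of the target variable, and a renaming. The classes then change by three elementary operations: *creating* a held class with its entry, *dropping* one class, and *merging* classes at an equality assumption. At most $n+1$ classes are held at any moment.

**States.** After a coherent execution, the automaton stores the following.

1. The partition of the variables into held classes.
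2. All entries whose arguments are held, with each dropped value replaced by $\dagger$.
3. The relation "above" on held classes, and a flag on each held class that has a dropped class above it.
4. The assumed disequalities between held classes, and a bit that says whether the execution is infeasible.
5. A set $H$ of clauses $\Phi\Rightarrow C=D$ over held classes. Here $\Phi$ is a set of at most $r-1$ equations between distinct classes. For each $\Phi$, the conclusions are kept closed as an equivalence relation.

Components 2 and 3 show whether the next letter violates coherence. Component 4 shows whether an assertion is reached feasibly. In either case, the automaton moves to an accepting sink.

**Transitions.** On a merge, the clauses of $H$ are mapped to the new classes, and premises that have become trivial are removed. On a drop, the clauses that mention the dropped class are deleted.

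After every operation, we consider each pair of entries $f(\bar C)=C$ and $f(\bar D)=D$ in component 2 that have held values and agree in at least one argument. For each such pair, we add the clause

$$\{C_i=D_i : C_i\neq D_i\}\ \Rightarrow\ C=D. \tag{$*$}$$

On $\mathbf{assume}(x=y)$, the automaton computes the least equivalence on held classes that joins $[x]$ and $[y]$ and is closed under two rules. The first rule applies the clauses of $H$. The second performs congruence steps on entries of component 2 with held values. The automaton merges classes according to this equivalence.

Provided this equivalence is the true one, components 1–4 can be updated exactly.

- A created class is above its arguments and above everything they are above.
- On a drop, the class becomes $\dagger$ as a value, and the classes below it are flagged. Rows that have it as an argument, and disequalities that involve it, are deleted. By Lemma 1, such a disequality cannot become violated later.
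- On a merge, all components are mapped to the new classes. The relation "above" is closed transitively, and flags are propagated downward. This is exact because only held classes merge.

An assumed disequality is added to component 4. The infeasibility bit is set as soon as a recorded disequality has equal sides.

**Correctness.** It remains to show that the computed equivalence is the true one. We prove this by induction along the execution, together with two invariants.

- **(I1)** Every clause of $H$ is entailed by the equalities assumed so far.
- **(I2)** Suppose two entries $f(\bar C)=C$ and $f(\bar D)=D$ have held values, agree in some argument, and have held arguments at every position where they differ. Then $H$ contains their clause $(*)$.

Every update preserves (I1), since $(*)$ follows from congruence.

For (I2), if all arguments are held, then the clause has just been added. Otherwise, the two entries share a dropped argument at some position. They cannot have just been created, so they come from two entries that existed before the last operation.

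These earlier entries satisfy the hypothesis of (I2). They agree at the position just found, because a class that is dropped now was not merged by the last operation. Their values were held. Wherever their arguments differ, those arguments either still differ, and so are held, or have just been merged, and so were held. Hence their clause was in $H$. It mentions no class that has just been dropped, and the update carries it to the required clause.

Now consider an equality assumption that respects coherence. By (I1), every merge the automaton computes is correct. Conversely, consider a true congruence step. By Lemma 1, its two entries have held values, and have held arguments wherever they differ. If all their arguments are held, the automaton performs the step using component 2. Otherwise they share a dropped argument, and (I2) supplies a clause that performs the step. So the computed equivalence is the true one.

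**Size.** There are at most $(n+1)^{2r-2}$ premise sets, and each has an equivalence relation that takes $O(n\log n)$ bits. The other components take $O(|\Sigma|(n+1)^r\log n+n^2)$ bits. The total is $|\Sigma|\,n^{O(r)}$ bits, and it is $O(n^{2r-1}\log n)$ for fixed $\Sigma$ with $r\ge2$. This proves Lemma 3. ∎
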